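# Over-parameterised Shallow Neural Networks with Asymmetrical Node Scaling Prune Themselves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study wide shallow networks whose hidden nodes carry non-identical scalings, with a fraction $\gamma$ of the total scaling spread evenly over the nodes. This even part acts as a kernel: it guarantees that training converges, but it stands in the way of pruning. We ask whether this obstruction is permanent. We prove that it is not when both layers are trained by gradient flow on the cross-entropy loss. For every $0<\gamma<1$ and arbitrary labels, the margin grows like $\log t$, while the nodes beyond the first $k$ together contribute $O((\log t)^{C/\sqrt k}\log\log t)$, uniformly in the width. For binary ReLU classifiers, we determine exactly which scalings have this property.

## 1 Introduction

When its $m$ hidden nodes are scaled by $1/\sqrt m$, a wide feedforward neural network (FFNN) trains like a kernel method (Jacot et al., 2018). Global convergence can then be proved (Du et al., 2019), but the learnt function is spread over all the nodes. Caron et al. (2025) instead multiply node $j$ by $\sqrt{\lambda_{m,j}}$, where

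$$\lambda_{m,j}=\frac{\gamma}{m}+(1-\gamma)\frac{\tilde\lambda_j}{\sum_{k=1}^m\tilde\lambda_k},\qquad \tilde\lambda_1\ge\tilde\lambda_2\ge\dots\ge0,\quad\sum_{j\ge1}\tilde\lambda_j=1. \tag{1}$$

A wide network then consists of a *kernel part* of weight $\gamma$ and a sequence of *heavy nodes* that learn features.

Their results leave these two parts in tension. Their convergence theorems need $\gamma>0$. Their pruning bound, proved for a linear activation and the squared loss, vanishes only when $\gamma=0$. This suggests a question: *does the trained network keep the kernel part that was needed to train it?* The kernel part can fit any labels on its own, so nothing obviously forces the heavy nodes to replace it.

**Main contributions.** We answer this question for the model of the CIFAR experiments of Caron et al. (2025), which their theory does not cover. Both layers are trained, the loss is the cross-entropy, and the activation is, for instance, swish or ReLU. We prove the following for gradient flow.

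1. For every $0<\gamma<1$ and each of the infinite sequences $(\tilde\lambda_j)$ proposed in that paper, the network *prunes itself*. After a time independent of $m$, a number of nodes independent of $m$ carries all but a vanishing fraction of the margin.
2. At large width, the kernel part has exact order $\log\log t$, against a margin of order $\log t$. If $\gamma=1$, or if the output weights are frozen, it remains comparable to the margin.
3. A binary ReLU classifier with $\gamma>0$ prunes itself on every dataset if and only if $\gamma<1$ and all the $\tilde\lambda_j$ are positive.

The main tool is a monotonicity formula. It shows that the kernel part steadies the loss gradient for long enough that some heavy node can outgrow it.

**Organisation of the paper.** Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the self-pruning theorem and the lower bounds, and Section 5 the characterisation for ReLU. Both sections sketch the arguments. Complete proofs are in the Supplementary Material.

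**Notations.** We write $[n]=\{1,\dots,n\}$, $z_+=\max(z,0)$, and $\langle z\rangle=\min(z,1/z)$ for $z>0$. The Euclidean and operator norms are $\|\cdot\|$, the all-ones vector is $\mathbf 1$, and $\Pi_U$ is the orthogonal projection onto a subspace $U$.

## 2 Related work

**Asymmetrical scaling and pruning.** Wolinski et al. (2020) used asymmetrical scalings for pruning empirically, with $\gamma=0$. Lee et al. (2023) studied the compressibility of untrained networks with random scalings. For trained networks, the closest result is the linear pruning bound of Caron et al. (2025). Liang et al. (2026) show that SGD with weight decay aligns ReLU nodes along finitely many directions, which allows nodes to be merged. Our nodes can simply be deleted, and no regularisation is used.

**Implicit bias at fixed width.** Once a homogeneous network separates the data, its smoothed normalised margin increases and its direction approaches a KKT point (Lyu and Li, 2020; Ji and Telgarsky, 2020). Cai et al. (2025) extend this to nearly homogeneous networks that reach a *strong separability* condition. These results do not say which nodes carry the margin, and their constants depend on the width. In the kernel-to-rich transitions of Moroshko et al. (2020) and Lyu et al. (2024), the transition time diverges in the kernel limit. Here it stays bounded as $m\to\infty$.

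**Sums of models of different degrees.** At infinite width, our ReLU network is the sum of a linear model and a 2-homogeneous one. Nacson et al. (2019) show that *norm-constrained minimisers* of such a sum discard the lowest-degree term when it is not needed. For gradient flow, Kunin et al. (2023) treat the case where that term is needed to separate the data, and conjecture that it is discarded otherwise. We prove this behaviour for the scaling (1), from random initialisation and with no assumption on the trajectory.

**Escape arguments.** Chizat and Bach (2018, 2020) exclude spurious limits by showing that a well-placed node would grow near them; see Petit et al. (2026) for non-homogeneous activations. We borrow this idea. Those arguments apply to trajectories assumed to converge or to stay near a candidate limit. The monotonicity formula replaces that assumption here.

## 3 Problem setup

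### 3.1 Statistical model

The network has parameters $\theta=(\theta_j)_{j\in[m]}$, with $\theta_j=(a_j,w_j)\in\mathbb R^K\times\mathbb R^d$, and output

$$f_m(x;\theta)=\sum_{j=1}^m\sqrt{\lambda_{m,j}}\;a_j\,\sigma\big(w_j^\top x/\sqrt d\big).$$

Let $(x_i,y_i)_{i\in[n]}$ be the training set. For $K=1$, the labels are $\pm1$ and there are $N=n$ margins $y_if_m(x_i)$. For $K\ge2$, the labels lie in $[K]$ and there are $N=n(K-1)$ margins $f_m(x_i)_{y_i}-f_m(x_i)_y$, with $y\ne y_i$. In both cases we write the margins as

$$p_\nu=b_\nu^\top f_m(x_{i(\nu)};\theta),\qquad \nu\in[N].$$

The vectors $b_\nu$ attached to a given observation are linearly independent.

### 3.2 Training

The cross-entropy loss is

$$L=\sum_{i=1}^n\ell_i,\qquad \ell_i=\log\Big(1+\sum_{\nu:\,i(\nu)=i}e^{-p_\nu}\Big).$$

A *solution* of gradient flow is a locally absolutely continuous curve with $d\theta/dt=-\nabla L$ for almost every $t\ge0$. If $\sigma$ has a kink at $0$, then for each node, observation and time, $\sigma'(0)$ may be any number between the one-sided derivatives. This includes the solutions of the Clarke differential inclusion. Our statements hold simultaneously for all solutions.

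The margin of the network, and the error made by keeping only its first $k$ nodes, are

$$\operatorname{mar}(t)=\min_\nu p_\nu(t),\qquad \operatorname{err}_k(t)=\sup_{\|x\|\le1}\Big\|\sum_{j>k}\sqrt{\lambda_{m,j}}\,a_j(t)\,\sigma\big(w_j(t)^\top x/\sqrt d\big)\Big\|.$$

We also use the smoothed margin $M$, the normalised loss gradient $q\in\mathbb R_+^N$, the rescaled time $\tau$, and the running average $\bar q$:

$$M=-\log L,\qquad q=\nabla_pM,\qquad d\tau=L\,dt,\qquad \bar q(\tau)=\frac1\tau\int_0^\tau q .$$

A dot denotes $d/d\tau$, so that $\dot\theta=\nabla_\theta M$.

### 3.3 Main assumptions

**Assumption 3.1** (Dataset). The inputs satisfy $0<\|x_i\|\le1$, and no two are parallel.

**Assumption 3.2** (Activation function). The function $\sigma$ is Lipschitz, and is $C^2$ with bounded second derivative on $\mathbb R\setminus\{0\}$. Both $\sigma(z)-z_+$ and $\sigma(z)-z\sigma'(z)$ are bounded.

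ReLU, swish, softplus and GELU all qualify.

**Assumption 3.3** (Initialisation). The $a_{0j}\sim\operatorname{Uniform}(\{-1,1\}^K)$ and $w_{0j}\sim\mathcal N(0,I_d)$, for $j\ge1$, are independent.

**Assumption 3.4** (No gaps). For some $\beta\in(0,1/2]$, we have $\tilde\lambda_{j+1}\ge\beta^2\tilde\lambda_j$ for all $j$.

This covers the Zipf, geometric and $1/(j\log^2(j+1))$ sequences of Caron et al. (2025).

## 4 Self-pruning analysis for gradient flow

**Definition 4.1** (Self-pruning). The network *prunes itself* on a dataset if, for all $\varepsilon,\delta\in(0,1)$, there are $k_0,m_0,t_0$ with the following property. For each $m\ge m_0$, with probability at least $1-\delta$,

$$\operatorname{err}_k(t)<\varepsilon\operatorname{mar}(t)\qquad\text{for all }k\ge k_0\text{ and }t\ge t_0 .$$

The point of the definition is that neither $k_0$ nor $t_0$ depends on the width.

**Theorem 4.2** (Self-pruning). *Let $\delta\in(0,1)$ and $0<\gamma<1$. Under Assumptions 3.1–3.4, there are constants $C,m_0,t_0$ such that, for each $m\ge m_0$, with probability at least $1-\delta$, for all $t\ge t_0$ and $0\le k<m$:*

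*(a) $|\operatorname{mar}(t)-\log t|\le C\log\log t$;*

*(b) $\operatorname{err}_k(t)\le C\,(\log t)^{C\sqrt{\lambda_{m,k+1}}}\,\log\log t$.*

Since $\lambda_{m,k+1}\le1/(k+1)$, the exponent in (b) is at most $1/2$ once $k\ge4C^2$. The network therefore prunes itself, however close $\gamma$ is to $1$. Without any retraining, the pruned network has training loss $t^{-1+o(1)}$.

If a fixed fraction of the nodes is kept and $m\to\infty$, the bound in (b) becomes $C\log\log t$. The next result shows that this order is exact. It also shows that both the asymmetry and the training of the output layer are needed.

**Proposition 4.3** (Lower bounds). *Let $\delta,\rho\in(0,1)$ and $\gamma>0$. Under Assumptions 3.1–3.3, there are $c,t_0>0$ such that, for each $t\ge t_0$ and all sufficiently large $m$, with probability at least $1-\delta$:*

*(a) $\operatorname{err}_{\lfloor\rho m\rfloor}(t)\ge c\log\log t$;*

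*(b) if $\gamma=1$, or if only the $w_j$ are trained, then $\operatorname{err}_{\lfloor\rho m\rfloor}(t)\ge c\max(\log t,\operatorname{mar}(t))$.*

**Sketch of the proof of Theorem 4.2.** Put $s_j=\sqrt{\lambda_{m,j}}$. Node $j$ behaves linearly until $\tau\approx1/s_j$, and can grow at most like $e^{Cs_j\tau}$. It is therefore enough to show that $M$ grows exponentially in $\tau$, at a rate independent of $m$. This follows once $M\ge A\tau$ at a single bounded time, where $A$ is a suitable constant (Lemma B.1).

The difficulty is to exclude that $M<A\tau$ for a very long time. In that regime the heavy nodes and the kernel part interact. They could keep changing $q$ in a way that stops each new heavy node before it has grown. Let $\Theta(\tau)$ be the initial tangent Gram matrix of the nodes with $s_j\tau<1$, and set

$$\mathcal F(\tau)=\frac M\tau-\frac12\,\bar q^\top\Theta(\tau)\bar q-\frac1{2\tau^2}\sum_{j:\,s_j\tau\ge1}\|\theta_j\|^2 . \tag{2}$$

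In the spirit of the self-similar energy of Giga and Kohn (1985), $\mathcal F$ increases, up to errors with a bounded total. This gives $\int\|q-\bar q\|^2\,d\tau/\tau\le C$ (Lemma B.2).

A well-placed node with $s_j\approx e^{-l}$ needs a time of order $le^l$ to dominate. Stopping it uses up an amount of order $1/l$ of this integral (Lemma B.3). The harmonic series diverges, so the nodes cannot all be stopped.

## 5 Characterisation for the ReLU activation function

For binary ReLU classifiers, Assumption 3.4 can be removed.

**Theorem 5.1.** *Let $\sigma(z)=z_+$, $K=1$, $d\ge2$ and $\gamma>0$, and suppose Assumption 3.3 holds. The network prunes itself on every dataset satisfying Assumption 3.1 if and only if $\gamma<1$ and $\tilde\lambda_j>0$ for all $j$. In that case the conclusions of Theorem 4.2 hold.*

Thus a tail of heavy nodes suffices however fast it decays, whereas no finite number of them suffices for all datasets.

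**Sketch of the proof.** With large gaps between the scalings, the harmonic sum may converge, so we need a rate for $q-\bar q$. The ReLU has finitely many activation patterns on the data, and this yields a Łojasiewicz-type inequality for $\mathcal F$ (Lemma E.1). The fluctuations of $q$ near time $\tau$ are then controlled by the total scaling of the nodes with $s_j\approx1/\tau$ (Lemma E.2). At infinitely many scales, these fluctuations are too weak to stop the nodes of that scale (Lemma E.3).

## 6 Discussion, limitations and further work

Under cross-entropy training, the kernel part secures convergence and then becomes negligible. Global convergence and vanishing relative pruning error therefore hold for the same network.

Our constants are independent of the width, but they depend on the data and are very large. We make no claim about practical values of $k_0$ or $t_0$. The relative pruning error decays only like a power of $\log t$, although it decays exponentially in $\tau$, the time variable of gradient flow on $\log L$. We have not treated discrete or stochastic updates, or generalisation. We also do not know whether Assumption 3.4 can be removed for smooth activations or several classes.

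---

# Supplementary Material

Appendix A collects elementary bounds, and Appendix B proves three lemmas on the dynamics. Appendices C, D and E prove Theorem 4.2, Proposition 4.3 and Theorem 5.1.

Throughout, $\gamma>0$ and Assumptions 3.1–3.3 hold. The positive constants $c,C$, and those implicit in $O(\cdot)$, may change from line to line. They may depend on the data, $\sigma$, $\gamma$, $(\tilde\lambda_j)$ and $\delta$. Unless stated otherwise, they do not depend on $m$, $j$, $k$, the time, the horizon $T$ or the solution. Relations involving derivatives hold almost everywhere.

## A Useful bounds and identities

### A.1 Node dynamics

Write $\lambda_j=\lambda_{m,j}$, $s_j=\sqrt{\lambda_j}$ and $\tilde s_j=((1-\gamma)\tilde\lambda_j)^{1/2}$. Then $\tilde s_j\le s_j\le j^{-1/2}$, and $s_j\to\tilde s_j$ as $m\to\infty$. Put $\bar x_i=x_i/\sqrt d$. For $\vartheta=(a,w)$ and $u\in\mathbb R^N$, define

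$$\phi(\vartheta)=\big((b_\nu^\top a)\,\sigma(w^\top\bar x_{i(\nu)})\big)_{\nu\in[N]},\qquad \Phi_u=u^\top\phi,\qquad \Psi_u(w)=\nabla_a\Phi_u=\sum_\nu u_\nu\,\sigma(w^\top\bar x_{i(\nu)})\,b_\nu .$$

An absolutely continuous function has zero derivative almost everywhere on its zero set. The chain rule therefore holds along solutions, whatever value is used for $\sigma'(0)$. Hence

$$p=\sum_js_j\phi(\theta_j),\qquad \dot\theta_j=s_j\nabla\Phi_q(\theta_j),\qquad \dot M=\|\dot\theta\|^2 . \tag{S.1}$$

Assumption 3.2 gives

$$\|\nabla\Phi_u\|\le C\|u\|(1+\|\vartheta\|),\qquad a^\top\nabla_a\Phi_u=\Phi_u,\qquad |\vartheta^\top\nabla\Phi_u-2\Phi_u|\le C\|u\|\,\|\vartheta\| . \tag{S.2}$$

Let $\Psi_u^+$ be $\Psi_u$ with $\sigma$ replaced by the ReLU, so that $\|\Psi_u-\Psi_u^+\|\le C\|u\|$. The functions $w\mapsto(w^\top\bar x_i)_+$ have their kinks on distinct hyperplanes, so they are linearly independent. Choose unit vectors $v_1,\dots,v_n$ for which the matrix $((v_r^\top\bar x_i)_+)_{r,i}$ is invertible. The $b_\nu$ of each observation are independent, so the linear map $u\mapsto(\Psi_u^+(v_r))_{r\in[n]}$ is injective. Thus, for some $c_1>0$,

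$$\max_{r\in[n]}\|\Psi^+_u(v_r)\|\ge2c_1\|u\|\qquad\text{for all }u. \tag{S.3}$$

We say that $r$ *suits* $u$ if $\|\Psi_u^+(v_r)\|\ge c_1\|u\|$. For each $u\neq0$, some $r$ suits every vector in a neighbourhood of $u$.

### A.2 Initialisation

Define the symmetric matrix $\Theta_j$ by $u^\top\Theta_ju=\|\nabla\Phi_u(\theta_{0j})\|^2$, and let $\Theta^*=\mathbb E\,\Theta_j$. By (S.3), $\Psi_u$ is unbounded when $u\ne0$. So both $\mathbb E\|\nabla_a\Phi_u(\theta_{0j})\|^2$ and $\mathbb E\|\nabla_w\Phi_u(\theta_{0j})\|^2$ are positive, and $\Theta^*\succ0$. Set

$$R_j=\|\theta_{0j}\|\ge1,\qquad \zeta_j=\min_i|w_{0j}^\top\bar x_i|\le R_j,\qquad H_j=R_j^2(R_j/\zeta_j)^{1/4}.$$

Then $\|\Theta_j\|\le CR_j^2\le CH_j$, and $\mathbb E H_j^2<\infty$ by Hölder's inequality. Let $\mathcal A_m$ be the event

$$\sum_{j\le m}\lambda_jH_j\le C_0,\qquad \max_{0\le k<m}\operatorname{err}_k(0)\le C_0,\qquad \sum_{m/2<j\le m}\lambda_j\Theta_j\succeq\frac\gamma4\Theta^* . \tag{S.4}$$

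We fix $C_0$ so that $\Pr(\mathcal A_m)\ge1-\delta/2$ for all large $m$. Markov's inequality handles the first condition. The law of large numbers and $\lambda_j\ge\gamma/m$ handle the third.

For the second, we use two results from Ledoux and Talagrand (1991, Theorem 4.12 and Proposition 2.3).

- For independent random signs $\epsilon_j$ and 1-Lipschitz functions $\psi_j$ vanishing at $0$, we have $\mathbb E\sup_z|\sum_j\epsilon_j\psi_j(z_j)|\le2\,\mathbb E\sup_z|\sum_j\epsilon_jz_j|$, where $z$ ranges over any bounded set. Applied to each output coordinate, after subtracting $\sigma(0)$, this gives $\mathbb E\operatorname{err}_0(0)\le C$.
- Partial sums $S_k$ of independent symmetric Banach-valued variables satisfy $\Pr(\max_{k\le m}\|S_k\|>z)\le2\Pr(\|S_m\|>z)$. Applied to the nodes in reverse order, this controls the maximum over $k$.

From now on we work on $\mathcal A_m$. There $\|p(0)\|\le C$ and $|M(0)|\le C$, and $L\le C$ at all times.

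### A.3 Bounds on the loss and on a single node

**Lemma A.1.** *At all times:*

*(a) $(1+L)^{-1}\le\|q\|_1\le1$, so that $c\le\|q\|,\|\bar q\|\le1$;*

*(b) $q_\nu|p_\nu-M|\le C$ for every $\nu$;*

*(c) $|q^\top p-M|\le C$ and $|\operatorname{mar}-M|\le C$.*

*Proof.* We have $q_\nu=e^{-p_\nu-\ell_{i(\nu)}}/L$, so $\|q\|_1=\sum_i(1-e^{-\ell_i})/L$. The inequalities $\ell/(1+\ell)\le1-e^{-\ell}\le\ell$ give (a). Next, $p_\nu-M=\log(1/q_\nu)-\ell_{i(\nu)}$. This gives (b). It also gives the second part of (c), as $c\le\max_\nu q_\nu\le1$. The first part of (c) follows from (b) and $(1-\|q\|_1)|M|\le L|\log L|\le C$. ∎

**Lemma A.2.** *Let $\Delta_j=\theta_j-\theta_{0j}$.*

*(a) $\|\Delta_j\|\le CR_js_j\tau\,e^{Cs_j\tau}$.*

*(b) If $s_j\tau\le1$, then $\frac{d}{d\tau}s_j\phi(\theta_j)=\lambda_j\Theta_jq+O\big(\lambda_jH_j(s_j\tau)^{1/4}\big)$.*

*Proof.* Part (a) follows from (S.1), (S.2) and Grönwall's inequality. For (b), let $\|u\|\le1$. Then

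$$\frac d{d\tau}s_j\Phi_u(\theta_j)=\lambda_j\nabla\Phi_u(\theta_j)^\top\nabla\Phi_q(\theta_j),$$

and both gradients are $O(R_j)$. If $\|\Delta_j\|<\zeta_j$, every pre-activation has its initial sign, so each gradient differs from its value at $\theta_{0j}$ by $O(\|\Delta_j\|)=O(R_js_j\tau)$. Otherwise $R_js_j\tau/\zeta_j\ge c$ by (a). In both cases the difference is $O(R_j(R_js_j\tau/\zeta_j)^{1/4})$. ∎

Part (a) and (S.4) give $\dot M\le Ce^{C\tau}$. Since $t=\int_0^\tau e^M$,

$$M\le Ce^{C\tau},\qquad \log t\le M+\log\tau,\qquad \tau\le Ct . \tag{S.5}$$

In particular, $\tau\ge c\log\log t$ for large $t$. The inner product of $q$ with the left side of (b) is $\|\dot\theta_j\|^2$. Summing over $j>m/2$ gives

$$\dot M\ge c\qquad\text{for }\tau\le c\sqrt m . \tag{S.6}$$

## B Secondary lemmas on gradient flow dynamics

### B.1 Lemma on a sufficient condition for Theorem 4.2

The next proof adapts the modified margin of Cai et al. (2025), which builds on Lyu and Li (2020). We use the distance from initialisation in place of the parameter norm, which removes the dependence on $m$.

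**Lemma B.1.** *There is a constant $A$ with the following property. If $M(\tau_*)\ge A\tau_*$ for some $\tau_*\in[1,T]$, then conclusions (a) and (b) of Theorem 4.2 hold, with $C$ and $t_0$ depending also on $T$.*

*Proof.* For real numbers $\alpha,\alpha_0,z,z_0$,

$$\begin{aligned}&2\big(\alpha\sigma(z)-\alpha_0\sigma(z_0)\big)-(\alpha-\alpha_0)\sigma(z)-\alpha\sigma'(z)(z-z_0)\\&\quad=(\alpha-\alpha_0)\big(\sigma(z)-z\sigma'(z)+z_0\sigma'(z)\big)+\alpha_0\big(2\sigma(z)-2\sigma(z_0)-\sigma'(z)(z-z_0)\big).\end{aligned}$$

Take $\alpha=b_\nu^\top a_j$ and $z=w_j^\top\bar x_{i(\nu)}$, with $\alpha_0,z_0$ their initial values. The right side is then $O(R_j\|\Delta_j\|)$. Multiply by $s_jq_\nu$ and sum over $j$ and $\nu$. With $D=(1+\|\theta-\theta_0\|^2)^{1/2}$, Cauchy–Schwarz and (S.4) give

$$|2q^\top(p-p(0))-D\dot D|\le CD .$$

By Lemma A.1(c), there is a constant $B$ such that $\dot D\ge2M/D-B$.

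Let $\Gamma=(M-BD)/D^2$. Then $\dot D\ge2\Gamma D$. Since $\dot M\ge\dot D^2$, whenever $\Gamma>0$ we have

$$D^2\dot\Gamma\ge\dot D\,(\dot D-2M/D+B)\ge0 .$$

So $\Gamma$ is nondecreasing once it is positive.

Choose $A\ge8B^2$ such that $A\ge1+|M(0)|$ on $\mathcal A_m$. By (S.1) and Cauchy–Schwarz, at time $\tau_*$,

$$D^2\le1+\tau_*(M-M(0))\le2\tau_*M\le2M^2/A .$$

Thus $BD\le M/2$ and $\Gamma(\tau_*)\ge1/(4T)$.

For the rest of this proof, constants may depend on $T$. For $\tau\ge T$, we obtain

$$M\ge cD^2\ge ce^{c\tau},\qquad \dot M\le CD^2\le CM .$$

For large $\tau$, the second bound gives $M\ge M(\tau)-C$ on $[\tau-1/M(\tau),\tau]$. Hence $\log t\ge M-\log M-C$. Together with (S.5), this yields

$$M=\log t+O(\log\log t),\qquad \tau\le C\log\log t$$

for $t\ge t_0$. Conclusion (a) follows from Lemma A.1(c).

On the unit ball, the output of node $j$ differs from its initial output by at most

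$$Cs_j\|\Delta_j\|(R_j+\|\Delta_j\|)\le C\lambda_jR_j^2\,\tau e^{Cs_j\tau}.$$

Summing over $j>k$ and using (S.4) gives $\operatorname{err}_k\le C_0+C\tau e^{Cs_{k+1}\tau}$, which proves (b). ∎

We call a solution *slow up to $T$* if $M(\tau)<A\tau$ for all $\tau\in[1,T]$.

### B.2 Lemma on the monotonicity of $\mathcal F$

Call node $j$ *young* at time $\tau$ if $s_j\tau<1$, and *mature* otherwise. Write $\sum^*$ for a sum over the mature nodes. For $\tau\ge1$, let

$$\Theta(\tau)=\sum_{j\text{ young}}\lambda_j\Theta_j,\qquad \omega(\tau)=\frac1\tau+\sum_{j\le m}\lambda_jH_j\langle s_j\tau\rangle^{1/4},$$

and define $\mathcal F$ by (2). By (S.4), $\|\Theta(\tau)\|\le C$ and $\int_1^\infty\omega\,d\tau/\tau\le1+8C_0$.

**Lemma B.2.** *If a solution is slow up to $T\le\sqrt{m/2}$, then on $[1,T]$,*

$$|\mathcal F|\le C,\qquad \sum\nolimits^*\|\theta_j\|^2\le C\tau^2,\qquad \int_1^T\|q-\bar q\|^2\,\frac{d\tau}\tau\le C .$$

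*Proof.* Apply Lemma A.2(b) to the young nodes, first at time $\tau$ and then integrated over $[0,\tau]$. The initial value of a mature node satisfies $s_j\|\phi(\theta_{0j})\|/\tau\le C\lambda_jH_j/(s_j\tau)$, and $\|p(0)\|\le C$. Therefore

$$\dot M=q^\top\Theta(\tau)q+\sum\nolimits^*\|\dot\theta_j\|^2+O(\omega),\qquad \frac p\tau=\Theta(\tau)\bar q+\frac1\tau\sum\nolimits^*s_j\phi(\theta_j)+O(\omega). \tag{S.7}$$

By (S.2), $s_j\Phi_q(\theta_j)=a_j^\top\dot a_j$. Lemma A.1(c) then gives

$$\frac M\tau=q^\top\Theta(\tau)\bar q+\frac1\tau\sum\nolimits^*a_j^\top\dot a_j+O(\omega). \tag{S.8}$$

Between the times $1/s_j$, we differentiate (2) using $\tau\dot{\bar q}=q-\bar q$, and substitute (S.7) and (S.8):

$$\tau\dot{\mathcal F}=(q-\bar q)^\top\Theta(\tau)(q-\bar q)+\sum\nolimits^*\Big(\|\dot\theta_j\|^2-\frac{a_j^\top\dot a_j+\theta_j^\top\dot\theta_j}\tau+\frac{\|\theta_j\|^2}{\tau^2}\Big)+O(\omega). \tag{S.9}$$

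Each summand is nonnegative, because both inner products are at most $\|\theta_j\|\|\dot\theta_j\|$. The nodes $j>m/2$ are young on $[1,T]$, so $\Theta(\tau)\succeq cI$ there.

At time $1/s_j$, node $j$ contributes a jump of size $O(\lambda_jH_j)$ to $\mathcal F$, by Lemma A.2(a). These jumps have a bounded sum. Also $\mathcal F(1)\ge-C$. Integrating (S.9), we find that for every $\tau\in[1,T]$,

$$c\int_1^\tau\|q-\bar q\|^2\,\frac{d\tau'}{\tau'}-C\;\le\;\mathcal F(\tau)\;\le\;A-\frac1{2\tau^2}\sum\nolimits^*\|\theta_j\|^2 .$$

All three claims follow. ∎

### B.3 Lemma on the growth of a well-placed node

We measure the fluctuations of $q$ up to time $S$ by

$$V(S):=\int_0^S\|q(\tau)-\bar q(S)\|^2d\tau=\int_0^S\|q(\tau)-\bar q(\tau)\|^2d\tau . \tag{S.10}$$

This is the usual update identity for a running variance. The first integral equals $\int_0^S\|q\|^2-S\|\bar q(S)\|^2$, whose derivative is $\|q(S)-\bar q(S)\|^2$.

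**Lemma B.3.** *There are constants $R,\varepsilon_1,g>0$ with the following property. Suppose that $\|w_{0j}-Rv_r\|\le1$, that $r$ suits $\bar q(S)$, that $s_jS\ge1$, and that $s_jV(S)\le\varepsilon_1$. Then $\|\theta_j(S)\|\ge e^{g(s_jS-1)}$.*

*Proof.* In this proof, $c$ and $C$ do not depend on $R$, which is taken large. Put $u=\bar q(S)$ and $\vartheta=\theta_j$. Use the time $\varsigma=s_j\tau$, and denote $d/d\varsigma$ by a prime. Then

$$\vartheta'=\nabla\Phi_u(\vartheta)+\xi,\qquad \|\xi\|\le C\|q-u\|(1+\|\vartheta\|),\qquad \int_0^{s_jS}\|q-u\|^2d\varsigma\le\varepsilon_1 .$$

Let $B_1$ be the constant in the last inequality of (S.2), and set

$$G=\frac{\Phi_u(\vartheta)-B_1\|\vartheta\|}{\|\vartheta\|^2}.$$

*Step 1: $G$ becomes positive.* By Lemma A.2(a), $\|\vartheta-\theta_{0j}\|\le CR\varsigma$ for $\varsigma\le1$. Since $r$ suits $u$ and $\|u\|\ge c$,

$$\|\Psi_u(w)\|\ge cR-C(1+\|w-Rv_r\|).$$

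So there is $\varsigma_0\in(0,1]$, independent of $R$, such that $\|\nabla\Phi_u(\vartheta)\|\ge cR$ and $R/2\le\|\vartheta\|\le CR$ on $[0,\varsigma_0]$. On this interval,

$$\Phi_u(\vartheta)'\ge\tfrac12\|\nabla\Phi_u\|^2-\tfrac12\|\xi\|^2\ge R^2\big(c-C\|q-u\|^2\big).$$

Also $\Phi_u(\theta_{0j})\ge-CR$, because $\|a_{0j}\|=\sqrt K$. For large $R$ and small $\varepsilon_1$, it follows that $G(\varsigma_0)\ge2g$ for some constant $g>0$.

*Step 2: $G$ stays positive.* Consider times after $\varsigma_0$, for as long as $G\ge g$ and $\|\vartheta\|\ge1$. Put

$$\hat\vartheta=\frac{\vartheta}{\|\vartheta\|},\qquad \kappa=\frac{2\Phi_u}{\|\vartheta\|}-B_1\ge2g\|\vartheta\|,\qquad Y=\nabla\Phi_u-\kappa\hat\vartheta .$$

By (S.2), $\hat\vartheta^\top Y\ge0$. Differentiating $G$ gives

$$\|\vartheta\|^2G'=Y^\top\vartheta'=\|Y\|^2+\kappa\,\hat\vartheta^\top Y+Y^\top\xi\ge-\tfrac14\|\xi\|^2 .$$

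Hence $G'\ge-C\|q-u\|^2$. Moreover,

$$(\log\|\vartheta\|)'\ge\frac{\kappa-\|\xi\|}{\|\vartheta\|}\ge2g-C\|q-u\|\ge g-C\|q-u\|^2 .$$

Integration gives

$$G\ge2g-C\varepsilon_1,\qquad \log\|\vartheta\|\ge\log(R/2)-C\varepsilon_1+g(\varsigma-\varsigma_0).$$

For $R\ge6$ and small $\varepsilon_1$, both constraints therefore remain strict up to $\varsigma=s_jS$. The second inequality proves the lemma. ∎

We say that node $j$ has *type* $r$ if $\|w_{0j}-Rv_r\|\le1$. Each type has positive probability.

## C Proof of Theorem 4.2 on self-pruning

By Lemma B.1, it suffices to find $T$, independent of $m$, such that for large $m$, with probability at least $1-\delta$, no solution is slow up to $T$.

Put $h=\beta^{-n}\ge2$. Since $\gamma<1$, the $\tilde s_j$ are positive. They tend to zero and satisfy $\tilde s_{j+1}\ge\beta\tilde s_j$. So for every large $l$, there are $n$ consecutive nodes with $\tilde s_j\in(h^{-l-1},h^{-l}]$. Fix such a block for each $l$, and call $l$ *complete* if its nodes have types $1,\dots,n$ in that order.

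These events are independent and have the same positive probability. The partial sums of $\sum_{l\text{ complete}}1/l$ thus have diverging mean and bounded variance, and the series diverges almost surely.

Let $\Lambda=\max(h,\,2h\log h/g)$ and $S_l=\Lambda lh^l$. Take $T=S_{l_1}$, where $l_1$ is chosen below. Let $m\ge2T^2$ be so large that $s_j\le2\tilde s_j$ for all nodes in the blocks $l\le l_1$. Suppose that some solution is slow up to $T$.

Let $l\le l_1$ be complete. Its block contains a node $j$ whose type suits $\bar q(S_l)$, and

$$1\le\Lambda l/h\le s_jS_l\le2\Lambda l .$$

If $s_jV(S_l)\le\varepsilon_1$, then Lemmas B.3 and B.2 give

$$e^{-g}h^{2l}\le\|\theta_j(S_l)\|\le C\Lambda lh^l .$$

This is false for $l\ge l_0$, where $l_0$ does not depend on $l_1$. Therefore

$$\frac{V(S_l)}{S_l}\ge\frac{\varepsilon_1}{2\Lambda l}\qquad\text{for every complete }l\in[l_0,l_1].$$

On the other hand, $S_{l+1}\ge2S_l$. So (S.10) and Lemma B.2 give

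$$\sum_{l=l_0}^{l_1}\frac{V(S_l)}{S_l}\le2\int_0^T\frac{\|q-\bar q\|^2}{\max(1,\tau)}\,d\tau\le C .$$

The sum of $1/l$ over the complete $l\in[l_0,l_1]$ is therefore at most a constant independent of $l_1$. Choose $l_1$ so that this has probability at most $\delta/2$. Since $\Pr(\mathcal A_m)\ge1-\delta/2$, the proof is complete. ∎

## D Proof of Proposition 4.3 on the lower bounds

Constants may now depend on $\rho$. If only the $w_j$ are trained, replace $\nabla$ by $\nabla_w$ in the dynamics and in the definition of $\Theta_j$. Lemmas A.1 and A.2 and the bounds (S.5) are unchanged, and $\Theta^*\succ0$ by Appendix A.2.

Let $k=\lfloor\rho m\rfloor$. With probability tending to one,

$$\sum_{j>k}\lambda_j\Theta_j\succeq\tfrac12\gamma(1-\rho)\Theta^* .$$

Fix $t$. We have $\tau\le Ct$, and $s_j\le(\rho m)^{-1/2}$ for $j>k$. Integrating Lemma A.2(b) gives, as $m\to\infty$,

$$\sum_{j>k}s_j\big(\phi(\theta_j)-\phi(\theta_{0j})\big)=\tau\sum_{j>k}\lambda_j\Theta_j\,\bar q+o(1).$$

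The left side has norm at most $C(\operatorname{err}_k(t)+C_0)$, and $\|\bar q\|\ge c$. Hence $\operatorname{err}_k(t)\ge c\tau-C$ for large $m$. Part (a) follows from $\tau\ge c\log\log t$.

In both cases of (b), $\dot M\le C$ up to time $t$ when $m$ is large. If $\gamma=1$, all nodes are young and Lemma A.2(b) applies. If the $a_j$ are frozen, then $\|\dot w_j\|\le Cs_j$. So $M\le C(1+\tau)$. By (S.5) and Lemma A.1(c), both $\log t$ and $\operatorname{mar}(t)$ are at most $C\tau$ for large $t$. This proves (b). ∎

## E Proof of Theorem 5.1 (ReLU case)

### E.1 Necessity

Proposition 4.3(b) rules out $\gamma=1$. Suppose that $\tilde\lambda_j=0$ for $j>J$. Take $n=J+3$, $x_i=\frac12(1,i/n,0,\dots,0)$ and $y_i=(-1)^i$.

Along the line through the inputs, the first $J$ nodes compute a continuous function with at most $J+1$ affine pieces. Alternating signs at $n$ points require $n-1=J+2$ pieces. So this subnetwork always has a nonpositive margin.

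Fix $k\ge J$ and $t$. The nodes $J<j\le k$ have $s_j=\sqrt{\gamma/m}$. By Lemma A.2(a), their outputs tend to zero in probability on $\mathcal A_m$. Hence $\operatorname{err}_k(t)\ge\operatorname{mar}(t)-o_P(1)$. By (S.6), $\operatorname{mar}(t)\ge1$ when $t$, and then $m$, are large. Definition 4.1 therefore fails for $\varepsilon=1/2$.

### E.2 Preliminaries for sufficiency

Let $\gamma<1$ and $\tilde\lambda_j>0$ for all $j$. Fix a realisation of the whole sequence $(\theta_{0j})_{j\ge1}$; constants may now depend on it. Almost surely:

- $\sum_j\tilde s_j^2H_j<\infty$;
- $m^{-1}\sum_{j\le m}\Theta_j\to\Theta^*$;
- the series $\sum_j\tilde s_j(\Theta_j-\Theta^*)$ converges, since its terms are independent and centred with summable variances.

Until the end of Lemma E.2, fix a horizon $T$. Take $m$ sufficiently large in terms of $T$ and the realisation, and such that $\mathcal A_m$ holds. Consider a solution that is slow up to $T$, and set

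$$\mathcal E=\|q-\bar q\|^2+\sum\nolimits^*\big(\|\dot\theta_j\|^2+\|\theta_j\|^2/\tau^2\big).$$

For the ReLU, $a_j\dot a_j=\frac12\theta_j^\top\dot\theta_j$. Each summand in (S.9) is thus at least $\frac14(\|\dot\theta_j\|^2+\|\theta_j\|^2/\tau^2)$. The proof of Lemma B.2 now gives

$$\tau\dot{\mathcal F}\ge c\,\mathcal E-C\omega,\qquad \int_1^T(\mathcal E+\omega)\,\frac{d\tau}\tau\le C . \tag{S.11}$$

Let $\gamma(\tau)=\sum_{j\text{ young}}\lambda_j\in[\gamma/2,1]$. We claim that on $[1,T]$,

$$\Theta(\tau)=\gamma(\tau)\Theta^*+O(1/\tau),\qquad \mathbf 1^\top q=1+O(1/\tau). \tag{S.12}$$

The second estimate follows from Lemma A.1(a) and (S.6). For the first, let $k\le T^2$ be the number of mature nodes. Then

$$\Theta(\tau)-\gamma(\tau)\Theta^*=\frac\gamma m\sum_{k<j\le m}(\Theta_j-\Theta^*)+\frac{\sum_{k<j\le m}\tilde s_j^2(\Theta_j-\Theta^*)}{\sum_{j\le m}\tilde\lambda_j}.$$

The first term has norm at most $1/T$ for large $m$. By Abel summation, the second has norm at most $C\tilde s_{k+1}\le C/\tau$.

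### E.3 Three key lemmas

**Lemma E.1.** *There is a finite set $\mathcal Q\subset\mathbb R^n\setminus\{0\}$, depending only on the data, such that for almost every $\tau\in[1,T]$, some $u\in\mathcal Q$ satisfies*

$$\|\bar q-u\|^2+\big|\mathcal F-\tfrac12u^\top\Theta(\tau)u\big|\le C(\mathcal E+\omega).$$

*Proof.* Write $\epsilon=\mathcal E+\omega$. By (S.8),

$$\mathcal F=\tfrac12q^\top\Theta(\tau)q+O(\epsilon). \tag{S.13}$$

For a mature node $j$, let $P_j$ be the projection onto the orthogonal complement of $\{x_i:w_j^\top x_i=0\}$. Let $X_j$ be the $n\times d$ matrix whose $i$th row is $y_i(P_j\bar x_i)^\top$ if $w_j^\top x_i>0$, and zero otherwise. Only finitely many such matrices can occur, and

$$\phi(\theta_j)=a_jX_jw_j,\qquad P_j\dot w_j=s_ja_jX_j^\top q .$$

Let $U_j$ be the range of $X_j$. Then $\|\Pi_{U_j}q\|\le C\|X_j^\top q\|$, so

$$s_j\|\phi(\theta_j)\|\,\|\Pi_{U_j}q\|\le C\|w_j\|\,\|\dot w_j\| .$$

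Let $\mathcal U$ be the finite family of all possible ranges, together with the coordinate axes. In the second identity of (S.7), group the mature nodes by $U_j$, and decompose $(p-M\mathbf 1)/\tau$ along the axes. Lemma A.1(b) and (S.12) give vectors $h_U\in U$ such that

$$\gamma(\tau)\Theta^*\bar q-\frac M\tau\mathbf 1=\sum_{U\in\mathcal U}h_U+O(\epsilon),\qquad \|h_U\|\,\|\Pi_Uq\|\le C\epsilon . \tag{S.14}$$

For each sum $W$ of members of $\mathcal U$ with $\mathbf 1\notin W$, including $W=\{0\}$, let $u_W$ minimise $u^\top\Theta^*u$ subject to $u\perp W$ and $\mathbf 1^\top u=1$. Let $\mathcal Q$ be the set of these minimisers. By (S.13), the claim is immediate when $\epsilon$ exceeds a fixed positive constant. So assume that $\epsilon$ is small.

Take $W$ to be the sum of those $U$ with $\|h_U\|>\sqrt\epsilon$. By (S.14) and the finiteness of $\mathcal U$, we have $\|\Pi_Wq\|\le C\sqrt\epsilon$. As $\mathbf 1^\top q=1+O(\epsilon)$, it follows that $\mathbf 1\notin W$. It also follows that there is $\hat q\perp W$ with $\mathbf 1^\top\hat q=1$ and $\|\hat q-q\|\le C\sqrt\epsilon$.

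Put $u=u_W$ and $\chi=\hat q-u$. The vector $\chi$ is orthogonal to $W$ and to $\mathbf 1$. So $\chi^\top\Theta^*u=0$ by minimality, and $\chi^\top\Theta^*\bar q=O(\sqrt\epsilon\,\|\chi\|)$ by (S.14). Since $\|\hat q-\bar q\|\le C\sqrt\epsilon$, we get $\chi^\top\Theta^*\chi=O(\sqrt\epsilon\,\|\chi\|)$. Thus $q$ and $\bar q$ both lie within $C\sqrt\epsilon$ of $u$.

Finally, take the inner product of (S.14) with $q-u$.

- We have $(q-u)^\top\mathbf 1=O(\epsilon)$ and $|M/\tau|\le C$.
- If $\|h_U\|>\sqrt\epsilon$, then $u^\top h_U=0$ and $|q^\top h_U|\le C\epsilon$.
- Otherwise, $|(q-u)^\top h_U|\le C\epsilon$ by Cauchy–Schwarz.

Hence $(q-u)^\top\Theta^*\bar q=O(\epsilon)$, and

$$q^\top\Theta^*q-u^\top\Theta^*u=2(q-u)^\top\Theta^*\bar q+O(\epsilon)=O(\epsilon).$$

Equations (S.12) and (S.13) conclude the proof. ∎

For $\eta>0$, define

$$\Omega(S)=S^{-\eta/2}+\sum_{j\ge1}\tilde s_j^2H_j\langle\tilde s_jS\rangle^\eta .$$

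This function does not depend on $m$. It tends to zero as $S\to\infty$, and $\Omega(\Lambda S)\le\Lambda^\eta\,\Omega(S)$ for $\Lambda\ge1$.

**Lemma E.2.** *There are constants $\epsilon_0>0$ and $\eta\in(0,1/8]$ with the following property. Suppose that $T_1\ge3$, that $T_1^4\le T_2\le T$, and that $\int_{T_1}^{T_2}(\mathcal E+\omega)\,d\tau/\tau\le\epsilon_0$. Then a single $r$ suits $\bar q(\tau)$ for all $\tau\in[T_1,T_2]$, and*

$$V(S)\le CS\,\Omega(S)\qquad\text{for }T_1^2\le S\le\sqrt{T_2}.$$

*Proof.* The distance from $\bar q$ to $\mathcal Q$ is 2-Lipschitz in $\log\tau$. By Lemma E.1, its square has integral at most $C\epsilon_0$ over $[T_1,T_2]$ with respect to $d\tau/\tau$. So the distance is at most $C\epsilon_0^{1/3}$ throughout this interval. For small $\epsilon_0$, continuity keeps $\bar q$ near a single point $u_*\in\mathcal Q$, close enough for one $r$ to suit it at all these times.

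Let $\mathcal G=\frac12u_*^\top\Theta(\tau)u_*-\mathcal F$, which is bounded by Lemma B.2. On $[T_1,T_2]$ we have $|\mathcal G|\le C(\mathcal E+\omega)$. Indeed, either Lemma E.1 holds with $u=u_*$, or it holds with another point of $\mathcal Q$, in which case $\mathcal E+\omega\ge c$.

Put $\psi(\tau)=\langle\tau/S\rangle^\eta$. For small $\eta$, (S.11) gives, between jumps,

$$\tau\frac d{d\tau}(\psi\mathcal G)\le\psi\big(-c\,\mathcal E+C\omega+\eta|\mathcal G|\big)\le\psi\big(-\tfrac c2\,\mathcal E+C\omega\big).$$

We integrate over $[T_1,T_2]$. The boundary terms are $O(S^{-\eta/2})$, and node $j$ contributes a jump of size $O(\lambda_jH_j\langle s_jS\rangle^\eta)$. To bound the integral of $\psi\omega$, use $\langle\tau/S\rangle\langle s\tau\rangle\le\langle sS\rangle$, which gives

$$\int_0^\infty\psi(\tau)\langle s\tau\rangle^{1/4}\,\frac{d\tau}\tau\le16\langle sS\rangle^\eta\qquad\text{for every }s>0.$$

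The case $s=1$ covers the term $1/\tau$ in $\omega$. Therefore

$$\int_{T_1}^{T_2}\psi\,\mathcal E\,\frac{d\tau}\tau\le C\Big(S^{-\eta/2}+\sum_{j\le m}\lambda_jH_j\langle s_jS\rangle^\eta\Big).$$

The terms with $j>J$ sum to at most $C_0(T/\sqrt J)^\eta$. Each remaining term converges as $m\to\infty$, uniformly in $S\in[1,T]$, to the corresponding term of $\Omega(S)$. Since $\Omega\ge T^{-\eta/2}$ on $[1,T]$, the right side is at most $C\Omega(S)$ for large $m$.

Finally, $\tau/S\le\psi(\tau)$ for $\tau\le S$. So (S.10) gives $V(S)/S\le4T_1/S+C\Omega(S)\le C\Omega(S)$. ∎

Fix this $\eta$. Say that node $j$ has *level* $l\ge0$ if $2^{-l-1}<\tilde s_j\le2^{-l}$. Let $N_{l,r}$ be the number of nodes of level $l$ and type $r$.

**Lemma E.3.** *Almost surely, for every $r\in[n]$, infinitely many levels $l$ satisfy*

$$4^{-l}N_{l,r}\ge\Omega(2^l)^{5/\eta}. \tag{S.15}$$

*Proof.* Let $\mu_l$ be the sum of $\tilde s_j^2H_j$ over the nodes of level $l$. There are at most $4^{l+1}$ such nodes. Hence $\mu_l$ and $4^{-l}N_{l,r}$ have comparable means, and variances $O(4^{-l})$. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely

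$$\mu_l\le C\big(4^{-l}N_{l,r}+2^{-l/2}\big)\qquad\text{for all }l. \tag{S.16}$$

All the $\tilde s_j$ are positive, so almost surely $N_{l,r}\ge1$ for infinitely many $l$. Neither of these events depends on $\eta$. Note also that

$$\Omega(2^l)\le2^{-\eta l/2}+C\sum_{l'}\mu_{l'}2^{-\eta|l-l'|}.$$

Suppose first that $\mu_l2^{\eta l/2}$ is bounded. Then $\Omega(2^l)\le C2^{-\eta l/2}$, and (S.15) holds for every large $l$ with $N_{l,r}\ge1$.

Otherwise, take a sequence of levels $l_*$ along which $\mu_{l_*}2^{\eta l_*/2}\to\infty$. For each of them, let $l$ maximise $\mu_l2^{-\eta|l-l_*|/2}$; the maximum is attained because $(\mu_l)$ is bounded. Then

$$\mu_l2^{\eta l/2}\ge\mu_{l_*}2^{\eta l_*/2},\qquad \mu_{l'}\le\mu_l2^{\eta|l-l'|/2}\quad\text{for all }l'.$$

The first inequality shows that $l\to\infty$ and $2^{-\eta l/2}=o(\mu_l)$. The second, together with (S.16), then gives $\Omega(2^l)\le C\mu_l\le C4^{-l}N_{l,r}$. Since $\Omega(2^l)\to0$, (S.15) holds eventually along this sequence. ∎

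### E.4 Proof of sufficiency

Put $\Lambda_l=\Omega(2^l)^{-1/3}$, which tends to infinity, and $S_l=\Lambda_l2^l$. Choose an integer $I$ such that $I\epsilon_0$ exceeds the bound on the integral in (S.11). Let $l_0$ be a large constant, specified below.

By Lemma E.3, we can choose $3=T_1<T_2<\dots<T_{I+1}=T$ as follows. For each $i\le I$ and each $r\in[n]$, the interval $[T_i^2,\sqrt{T_{i+1}}]$ contains $S_l$ for some level $l\ge l_0$ satisfying (S.15) for $r$. Take $m$ large enough for the preceding estimates, and so that $s_j\le2\tilde s_j$ at these finitely many levels.

Suppose that $\mathcal A_m$ holds and that some solution is slow up to $T$. By (S.11), one of the intervals $[T_i,T_{i+1}]$ satisfies the hypothesis of Lemma E.2. Let $r$ be the index given by that lemma, and $l$ the level chosen for $i$ and $r$. Every node $j$ of level $l$ satisfies

$$s_jS_l\ge\Lambda_l/2,\qquad s_jV(S_l)\le C\Lambda_l\,\Omega(S_l)\le C\Lambda_l^{\eta-2}.$$

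If $l_0$ is large, Lemma B.3 applies to all $N_{l,r}$ nodes of level $l$ and type $r$. Lemma B.2 and (S.15) then give

$$C\ge S_l^{-2}\sum\nolimits^*\|\theta_j(S_l)\|^2\ge\Lambda_l^{-2}\,4^{-l}N_{l,r}\,e^{g(\Lambda_l-2)}\ge\Lambda_l^{-2-15/\eta}\,e^{g(\Lambda_l-2)} .$$

The constants here do not depend on $T$, so we can fix $l_0$ in advance to make this false for every $l\ge l_0$. This is a contradiction.

We have constructed almost surely finite $T$ and $m_0$, depending only on the initialisation, such that for $m\ge m_0$, on $\mathcal A_m$, no solution is slow up to $T$. Taking the least admissible integer at each step makes them measurable. They are therefore bounded by deterministic constants with probability at least $1-\delta/2$. Lemma B.1 now gives the conclusions of Theorem 4.2. ∎
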